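\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\textbf}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{mainthm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{Hard Monotonicity Makes the Sample Complexity\\ of Kernel Regression Nearly Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape constraints are added to kernel machines in the hope of learning from fewer samples, and much computation is spent to make them hold at \emph{every} point. We determine how many samples they can save in high dimension. Consider regression with uniform design on $[-1,1]^d$, over polynomials of degree $p$ or over a comparable ball of a Gaussian reproducing kernel Hilbert space. Without constraints, order $d^p$ samples are needed. We prove that under hard monotonicity $d\cdot\mathrm{poly}(\log d,1/\eps)$ samples suffice for accuracy $\eps$, for every fixed $p$. Hard non-negativity lowers the exponent of $d$ to $\lfloor p/2\rfloor$, and convexity leaves it at $p$. All three exponents are sharp. If the constraints hold only at $M$ points, the gain disappears at accuracies below order $1/\sqrt{\log(dM)}$. The results are information-theoretic: our estimator takes exponential time, and we show that ridge regression under the exact constraints does not realize the gain.
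\end{abstract}

\section{Introduction}

Output grows with each production factor, response grows with dose, and conditional quantiles do not cross. Such knowledge can be imposed on a regression model at finitely many points \citep{takeuchi06,agrell19} or on a whole domain. \citet{aubin20,aubin22} showed that the second, \emph{hard} option is available in a reproducing kernel Hilbert space (RKHS), through second-order cone constraints placed on a covering of the domain. Sums of squares offer another route \citep{curmei20,marteau20}. A stated motivation of Aubin-Frankowski and Szab\'o is that shape constraints reduce the sample size needed. Their guarantees concern optimization on a fixed sample, which leaves two questions open. How many samples can a shape constraint save in a kernel class? Does it matter statistically that the constraint is hard?

Existing statistical results are mainly of three kinds. (i) Monotonicity alone suffers from the curse of dimensionality: isotonic regression has worst-case rate about $N^{-1/d}$ \citep{han19}, and the standard bound for monotone Boolean functions is exponential in $\sqrt d$ \citep{bshouty96}. (ii) Smoothness alone meets a polynomial barrier: rotationally invariant kernel methods need about $d^p$ samples to learn components of degree $p$ \citep{ghorbani21,donhauser21}. (iii) Better rates hold under additional structure, such as additivity \citep{chen16}, bounded total influence or few active variables \citep{biau26a,biau26b}.

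Closest to our work is the theorem that \emph{uniformly bounded} low-degree polynomials on $\{\pm1\}^d$ can be learned from $O(\log d)$ samples \citep{eskenazis22,eskenazis23}. It rests on the fact that such polynomials are approximately sparse. A one-sided constraint does not imply sparsity. For instance $(\sum_jx_j/\sqrt d)^3$ is monotone, has variance of order one, and spreads it over order $d^3$ monomials. We know of no earlier bound showing that monotonicity makes the exponent of $d$ independent of the degree.

We make three \tb{contributions}.
\begin{enumerate}
\item We prove that hard monotonicity reduces the sample complexity from $d^p$ to nearly $d$, as for a linear model. In particular, monotone functions with polynomially bounded Gaussian RKHS norm and bounded $L^2$ norm can be learned from nearly linearly many samples, whatever the polynomial.
\item We find the sharp exponents for non-negativity and convexity, and we show that a discretized constraint needs $\exp(d^{\Omega(1)})$ points to be as informative as a hard one.
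\item We show that hard-constrained kernel ridge regression is suboptimal by a factor of nearly $d^{p-1}$.
\end{enumerate}
Section~\ref{sec:problem} describes the model and Section~\ref{sec:results} states the theorem. The supplement contains the proofs.

\section{Problem formulation}\label{sec:problem}

\tb{Notations:} Let $[n]=\{1,\dots,n\}$ and $K=[-1,1]^d$. The norm $\|\cdot\|_{L^2}$ refers to the uniform probability on $K$. A kernel $k$ has RKHS $(\Fk,\|\cdot\|_k)$. We write $x^S=\prod_{j\in S}x_j$, $e_j$ for the canonical basis vectors, and $[t]_A$ for the projection of $t$ on $[-A,A]$. An integer $p\ge2$ and a number $\gamma\in(0,1/2]$ are fixed. The positive constants $c,C$ depend only on $(p,\gamma)$ and may change from line to line.

We consider two hypothesis classes:
\begin{align}
k(x,x')&=(1+\ip{x}{x'})^p, & \Hc&=\{f\in\Fk:\|f\|_{L^2}\le1\};\tag{P}\\
k(x,x')&=e^{-\|x-x'\|^2/(2\sigma^2)},\ \ \sigma\ge d^\gamma, & \Hc&=\{f\in\Fk:\|f\|_{L^2}\le1,\ \|f\|_k\le\sigma^p\}.\tag{G}
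\end{align}
The hard shape constraints define the subclasses
\begin{gather*}
\Hc_\uparrow=\{f\in\Hc:\partial_if\ge0\text{ on }K,\ \forall i\in[d]\},\qquad
\Hc_+=\{f\in\Hc:f\ge0\text{ on }K\},\\
\Hc_\cup=\{f\in\Hc:\nabla^2f\succcurlyeq0\text{ on }K\}.
\end{gather*}
Given $M\ge1$ points of $K$, the discretized classes $\tilde\Hc_\uparrow$ and $\tilde\Hc_+$ require the inequalities at these points only.

We observe i.i.d.\ samples $(x_a,y_a)_{a\in[N]}$, where $x_a$ is uniform on $K$ and $y_a$ is $f(x_a)$ plus independent standard Gaussian noise. Our \tb{goal} is to determine the sample complexity
\[
N(\Cc,\eps)=\min\Big\{N:\ \text{some estimator has }\sup_{f\in\Cc}\E\|\hat f-f\|_{L^2}^2\le\eps^2\Big\}.
\]
We also study hard-constrained \tb{kernel ridge regression}, the multivariate form of the first example of \citet{aubin20}:
\begin{equation}\label{eq:krr}
\hat f_\lambda=\operatorname*{arg\,min}_{g\in\Fk}\ \frac1N\sum_{a\in[N]}(y_a-g(x_a))^2+\lambda\|g\|_k^2
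\quad\text{s.t. }\partial_ig\ge0\text{ on }K,\ \forall i\in[d].
\end{equation}

\noindent\tb{Remarks:}
\begin{itemize}
\item Scale: The condition $\|f\|_{L^2}\le1$ fixes the signal-to-noise ratio. We do not assume a dimension-free bound on $\sup_K|f|$.
\item Bandwidth and radius: Model (G) covers bandwidths of the order of the pairwise distances, $\sigma\asymp\sqrt d$. Any radius $\|f\|_k\le d^\beta$ is covered by taking $p\ge\beta/\gamma$.
\item Richness: Split the variables into any number of groups, sum each group, and apply an increasing polynomial to each sum. Iterating this operation gives members of $\Hc_\uparrow$ in model (P), after centering and scaling, that are neither additive, nor sparse, nor functions of a few linear forms.
\end{itemize}

\section{Results}\label{sec:results}

To each class we attach an exponent $\kappa$:
\[
\kappa(\Hc_\uparrow)=1,\qquad \kappa(\Hc_+)=\lfloor p/2\rfloor,\qquad \kappa(\Hc_\cup)=\kappa(\Hc)=p.
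\]

\begin{mainthm}[Sample complexity, sharpness, discretization, ridge regression]
There are $c,C>0$, depending only on $(p,\gamma)$, such that the following holds for $d\ge C$, $0<\eps\le c$ and $\Cc\in\{\Hc_\uparrow,\Hc_+,\Hc_\cup,\Hc\}$.

(i) Upper bound: In both models,
\[
N(\Cc,\eps)\le d^{\kappa(\Cc)}\Big(\frac{\log d}{\eps}\Big)^C .
\]
The bound is achieved by an estimator with values in $\Cc$. It also holds for the logarithm of the $\eps$-covering number of $\Cc$ in $L^2$.

(ii) Sharpness: In model (P), and in model (G) with $\sigma\ge2\sqrt d$, we have $N(\Cc,\eps)\ge c\,d^{\kappa(\Cc)}/\eps^2$.

(iii) Discretized constraints: In the setting of (ii), for any $M$ points and any $\eps\le c/\sqrt{\log(dM)}$,
\[
N(\tilde\Hc_\uparrow,\eps)\ge c\,d^p/\eps^2,\qquad N(\tilde\Hc_+,\eps)\ge c\,d^p/\eps^2 .
\]

(iv) Ridge regression: In model (G) with $\sigma=2\sqrt d$, there is $f\in\Hc_\uparrow$ such that, for $N\le c\,d^p/\log d$, $\inf_{\lambda>0}\|\hat f_\lambda-f\|_{L^2}\ge c$ with probability at least $1-1/d$.
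\end{mainthm}

\noindent\tb{Proof} (idea): The main difficulty is (i) for $\Hc_\uparrow$. Suppose that $f$ contains a generic quadratic form $x^\top Ax$. Then $\partial_if$ contains $(Ax)_i$, which takes large values of both signs on $K$. To stay non-negative, $\partial_if$ must also contain a higher power of it, say $(Ax)_i^2$. Hence $f$ contains $\sum_ix_i(Ax)_i^2$. Differentiating this term in $x_j$ produces the quadratic $\sum_iA_{ij}x_i(Ax)_i$, which must be squared in turn. The degree is bounded, so this process has to stop. We show that it stops only if the variables form clusters. The clusters, and the coefficients within them, can be described with nearly $d$ bits. Section~\ref{sec:proof} makes this precise and proves (i)--(iii). Section~\ref{sec:krr} proves (iv).

\medskip
\noindent\tb{Remarks:}

\tb{Hard versus discretized constraints.} Take $N=\lceil d^{3/2}\rceil$. The minimax risk over $\Hc_\uparrow$ is at most $d^{-c}$ by (i). Over $\tilde\Hc_\uparrow$ it is at least $c/\log(dM)$ by (iii). Matching the first rate therefore requires $M\ge\exp(d^{\Omega(1)})$, however the points are placed.

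\tb{The estimator} in (i) is least squares, with clipped predictions, over a finite net of $\Cc$. Its output belongs to $\Fk$ and satisfies the constraint on all of $K$. The net has exponential size, and we make no claim of computational efficiency. Part (iv) shows that exact feasibility with the usual penalty is not enough. The reason is that \eqref{eq:krr} can interpolate the data cheaply by adding narrow spikes to a monotone function.

\tb{The design} cannot be arbitrary. The polynomials $\sum_{|S|=p}\theta_S\prod_{j\in S}(1+x_j)/2$, $\theta_S\in\{0,1\}$, are monotone on $K$. They take arbitrary binary values on the $\binom dp$ vertices with exactly $p$ positive coordinates. Thus (i) has no distribution-free version.

\tb{The dependence on $\eps$} is polynomial, but our argument does not give an explicit $C$. The sharpness in (ii) concerns the exponent of $d$ at fixed accuracy.

\tb{Borrowed ideas.} Tensors all of whose flattenings are small, called prime below, come from the regularity theory of Gaussian polynomials \citep{kane17,de14}. Lemma~\ref{lem:double} is a tensor analogue of the inequality of \citet{glaeser63} for non-negative functions. Lemma~\ref{lem:up} uses the bounded form \citep{trevisan09} of weak regularity \citep{frieze99}. For $p=2$, the gain from non-negativity parallels phase retrieval by semidefinite feasibility \citep{candes14,demanet14}.

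\section{Broader impact}
This work is theoretical. It supports the use of monotonicity priors when data are scarce and features are many. It also cautions that a model certified to have the right shape need not have gained the accuracy that this shape allows.

\clearpage
\appendix
\begin{center}{\Large\tb{Supplement}}\end{center}

We use two standard tools.
\begin{itemize}
\item \emph{Moment equivalence.} For polynomials of bounded degree, under the uniform law on $\{\pm1\}^n$ or on $K$, the $L^r$ and $L^2$ norms are equivalent for each fixed $1\le r<\infty$, with dimension-free constants \citep{odonnell14,carbery01}. For $r\ge2$ this extends to vector-valued polynomials by Minkowski's inequality.
\item \emph{Dual Sudakov inequality} \citep[Section~3.3]{ledoux91}. Let $|\cdot|$ be a seminorm on a Euclidean space and $G$ a standard Gaussian vector. A subset of the unit ball that is $\delta$-separated for $|\cdot|$ has log-cardinality at most $C(\E|G|/\delta)^2$.
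\end{itemize}

\section{Proof}\label{sec:proof}

\subsection{Reduction of (i) to multilinear polynomials}

Let $P=p+\lceil1/(2\gamma)\rceil$ and $n=Pd$. For a multilinear polynomial $F$ on $[-1,1]^n$, let $\|F\|$ be the Euclidean norm of its coefficients. Let $F_{=l}$ and $F_{\le l}$ be its parts of degree $l$ and of degree at most $l$. Call $F$ \emph{admissible} if $\|F\|\le1$ and $\|F_{=l}\|\le d^{-\gamma(l-p)}$ for all $l>p$. For $\eps\le1/2$ put $\Lambda=\log(n)/\eps\ge2$.

\begin{proposition}\label{prop:entropy}
The set of all $F_{\le p}$, with $F$ admissible and monotone on $[-1,1]^n$, has an $\eps$-net of log-cardinality at most $n\Lambda^C$. With non-negative in place of monotone, the bound is $n^{\lfloor p/2\rfloor}\Lambda^C$.
\end{proposition}

Without constraints the bound $n^p\Lambda^C$ holds by a volume argument. We first deduce (i).

\tb{Truncation.} Let $f=\sum_{S\subseteq[d]}f_S$ be the orthogonal ANOVA decomposition in $L^2$, and $f_{=l}=\sum_{|S|=l}f_S$. Let $\Pi$ project on the span of the products of Legendre polynomials that involve at most $p$ variables, each with degree at most $P$. Put $\tau_0=0$ in model (P) and $\tau_0=1/\sigma$ in model (G).

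In (G), with $\partial_S=\prod_{j\in S}\partial_j$, the elements $\sigma^{|S|}\partial_Sk(x,\cdot)$ are orthonormal for each $x$. The Poincar\'e inequality on $[-1,1]$, applied in each variable of $S$, gives $\|f_S\|_{L^2}\le\|\partial_Sf\|_{L^2}$. Integrating Bessel's inequality over $x$ yields
\begin{equation}\label{eq:anova}
\sum_l\sigma^{2l}\|f_{=l}\|_{L^2}^2\le\|f\|_k^2 .
\end{equation}
Also $|\partial_j^{P+1}f|\le(P+1)!\,\sigma^{-P-1}\|f\|_k$. By Taylor's formula, the Legendre components of $f\in\Hc$ with degree above $P$ in some variable have total squared norm at most $d\sigma^{2(p-P-1)}\le\sigma^{-2}$. So in both models
\begin{equation}\label{eq:trunc}
\|f-\Pi f\|_{L^2}\le2\tau_0\qquad(f\in\Hc).
\end{equation}

\tb{Multilinearization.} For $r\in[P]$ let $\xi_r$ be the function $c(1+t)^r$ centered under the uniform law on $[-1,1]$, with $c$ such that $\sum_r\sup|\xi_r|\le1$. With $x$ uniform on $K$, define
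\[
F(z)=\E\Big[f(x)\prod_{j\in[d]}\Big(1+\sum_{r\in[P]}z_{jr}\xi_r(x_j)\Big)\Big],\qquad z\in[-1,1]^n .
\]
Each factor is a probability density, so $f\ge0$ implies $F\ge0$. Each $\xi_r$ is increasing and centered, so Chebyshev's association inequality in the variable $x_j$ shows that $F$ is monotone when $f$ is.

The map $g\mapsto(\E g\xi_r)_{r\in[P]}$ is a contraction. It is injective on centered polynomials of degree at most $P$ and vanishes on their orthogonal complement. Taking tensor powers gives
\[
\|F_{=l}\|\le\|f_{=l}\|_{L^2},\qquad\|F_{\le p}\|\ge c\|\Pi f\|_{L^2}.
\]
In particular $F$ is admissible for $f\in\Hc$.

\tb{Covering numbers.} If $\eps\ge8\tau_0$, then by \eqref{eq:trunc} the linear map $f\mapsto F_{\le p}$ sends $\eps$-separated subsets of $\Cc$ to $c\eps$-separated sets, and Proposition~\ref{prop:entropy} applies. If $\eps<8\tau_0$, we are in (G) with $\sigma<8/\eps$. The embedding $\Fk\to L^2$ has Hilbert--Schmidt norm one. The dual Sudakov inequality, applied in the span of a finite $\eps$-separated subset of $\Hc$, bounds its log-cardinality by $C\sigma^{2p}/\eps^2\le\eps^{-C}$. In both cases $\Cc$ has an $\eps$-net $\mathcal N\subseteq\Cc$ of the claimed size.

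\tb{Estimation.} Let $A=(8/\eps)^p$. Every $g\in\Hc$ satisfies $\|g-[g]_A\|_{L^2}\le C\eps$. Indeed, if $\eps<8\tau_0$ then $|g|\le\sigma^p\le A$. Otherwise use $|g-[g]_A|\le|g-\Pi g|+(\Pi g)^2/A$, \eqref{eq:trunc} and moment equivalence.

Let $\hat f$ minimize $\sum_a([g(x_a)]_A^2-2y_a[g(x_a)]_A)$ over $g\in\mathcal N$. Since $\E y_a^2\le2$, symmetrization and the sub-Gaussian maximal inequality give
\[
\E\|[\hat f]_A-f\|_{L^2}^2\le\min_{g\in\mathcal N}\|[g]_A-f\|_{L^2}^2+CA^2\sqrt{\log(2|\mathcal N|)/N}.
\]
Thus $\E\|\hat f-f\|_{L^2}^2\le C\eps^2$ for $N\ge(A/\eps)^4\log(2|\mathcal N|)$. Rescaling $\eps$ proves (i), given Proposition~\ref{prop:entropy}.

\subsection{Non-negativity forces squares}

A tensor of order $m$ is an element of $(\R^n)^{\otimes m}$ with the Euclidean norm. Its $m$ positions are called \emph{slots}. If $Y$ lives on a subset of the slots of $u$, then $u[Y]$ is the contraction along these slots. Let $\|u\|_S$ be the maximum of $\|u[Y]\|$ over unit tensors $Y$ on $S$; it is the operator norm of a flattening of $u$. For $m\ge2$ let $\|u\|_\square$ be the maximum of $\|u\|_S$ over nonempty proper $S$. For $m=1$ let $\|u\|_\square=\|u\|_\infty$.

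One slot is \emph{marked}, by default the first, and $u(j)$ is the $j$-th slice along it. We have $\|u(j)\|\le\|u\|_\square$. Multiplying the slices by numbers in $[-1,1]$ does not increase $\|u\|_\square$. Finally, $u(\partial)=\sum u_{j_1\dots j_m}\partial_{j_1}\cdots\partial_{j_m}$.

\begin{lemma}\label{lem:double}
Let $g\ge0$ be multilinear on $[-1,1]^n$, let $1\le q\le P$, $h=g_{\le q}$ and $0<\tau\le1$. Assume $\|h\|\le1$ and $\|g_{=l}\|\le\tau^{l-q}$ for $l>q$. If $u$ has order $m\ge1$, $\|u\|\le1$ and $\|u\|_\square\le\tau$, then for all $\lambda\ge1$,
\[
\|u(\partial)h\|\le C/\lambda+C\lambda^{q+2}\big(\|u(\partial)^2h\|+\tau^c\big).
\]
\end{lemma}

\begin{proof}
We may assume that $m\le q$ and that $\tau$ is small. Let $X^1,\dots,X^m$ be independent and uniform on $\{\pm1\}^n$. Put
\[
\eta=\tfrac1{m+1},\quad Z=X^1+\dots+X^m,\quad V=u[X^2\otimes\dots\otimes X^m]\in\R^n,\quad Z_\lambda=\eta(Z+\lambda V).
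\]
Then $\E[h(Z_{\pm\lambda})\mid X^1]=\sum_{l\le q}(\pm\lambda)^l\phi_l$, where $\phi_l=\frac{\eta^l}{l!}\E[\ip{\nabla^lh(\eta Z)}{V^{\otimes l}}\mid X^1]$.

\emph{The coefficients.} On functions of the signs, multiplication by $X^s_j$ equals $\partial_{s,j}+\partial_{s,j}^*$, where $\partial_{s,j}$ differentiates the multilinear extension in $X^s_j$. Operators with different $s$ commute. Hence, for a vector-valued polynomial $W$ of bounded degree,
\[
V\otimes W=\sum_{S\subseteq\{2,\dots,m\}}\ \sum_{j_1,\dots,j_m}u_{j_1\dots j_m}\,e_{j_1}\otimes\prod_{s\ge2,\,s\notin S}\partial^*_{s,j_s}\prod_{s\in S}\partial_{s,j_s}W .
\]
The term indexed by $S$ is a composition of gradients, a flattening of $u$, and adjoints of gradients. Gradients are bounded in $L^2$ on polynomials of bounded degree. So this term has norm at most $C\tau\|W\|_{L^2}$ if $S\ne\emptyset$, and at most $C\|W\|_{L^2}$ if $S=\emptyset$.

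Apply this $l$ times starting from $W=1$, keep the terms with $S=\emptyset$, and move the adjoints onto $\nabla^lh(\eta Z)$. The latter is multilinear in the signs and has $L^2$ norm at most $C$. We obtain
\begin{equation}\label{eq:coef}
\Big\|\phi_l-\frac{\eta^{lm}}{l!}\,(u(\partial)^lh)(\eta X^1)\Big\|_{L^2}\le C\tau .
\end{equation}

\emph{Approximate positivity.} Let $R=\tau^{-1/(2q+2)}$ and $\mathcal E=\{\lambda\|V\|_\infty\le1,\ \lambda\|V\|\le R\}$. We have $\E\|V\|^2\le1$ and $\E\sum_jV_j^4\le C\sum_j\|u(j)\|^4\le C\tau^2$. So $\mathcal E$ fails with probability at most $C\lambda^4/R^2$. Moment equivalence gives $\E h(Z_\lambda)^2\le C\lambda^{2q}$, whence $\E|h(Z_\lambda)|1_{\mathcal E^c}\le C\lambda^{q+2}/R$.

On $\mathcal E$ we have $Z_\lambda\in[-1,1]^n$, so $h(Z_\lambda)\ge-\sum_{l>q}|g_{=l}(Z_\lambda)|$. Write
\[
g_{=l}(Z_\lambda)=\sum_{|S|\le l}(\eta\lambda V)^S\,\partial_Sg_{=l}(\eta Z).
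\]
On $\mathcal E$, $\sum_{|S|\le l}((\eta\lambda V)^S)^2\le eR^{2l}$. The coordinates of $\eta Z$ are independent, centered and of variance at most one, so $\E\sum_S(\partial_Sg_{=l}(\eta Z))^2\le2^l\|g_{=l}\|^2$. By Cauchy--Schwarz,
\[
\sum_{l>q}\E|g_{=l}(Z_\lambda)|1_{\mathcal E}\le\sum_{l>q}\sqrt e\,(\sqrt2R)^l\tau^{l-q}\le C\sqrt\tau .
\]
Thus the negative part of $h(Z_\lambda)$ has expectation at most $C\lambda^{q+2}\tau^c$. The same holds for $h(Z_{-\lambda})$.

\emph{Conclusion.} For each value of $X^1$, choose the sign that makes $\pm\lambda\phi_1$ non-positive. This gives
\[
\lambda\E|\phi_1|\le\E|\phi_0|+\sum_{2\le l\le q}\lambda^l\E|\phi_l|+C\lambda^{q+2}\tau^c .
\]
Here $\E|\phi_0|\le1$. By \eqref{eq:coef} and moment equivalence, $\E|\phi_1|\ge c\|u(\partial)h\|-C\tau$. For $l\ge2$, $\E|\phi_l|\le C\|u(\partial)^2h\|+C\tau$, because $u(\partial)$ is bounded on polynomials of degree at most $q$.
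\end{proof}

\subsection{An inverse theorem}

A \emph{family} of order $m$ is a tuple $u=(u_i)_{i\in[n]}$ of tensors of order $m$ with $\|u_i\|\le1$. Products and contractions of families are taken index by index. A matrix is \emph{$L$-simple} if it has the form
\[
Q_{ij}=1\{\alpha(i)=\beta(j)\}\,b_j\,h_{ij},
\]
where
\begin{itemize}
\item $\alpha,\beta:[n]\to[n]$ are labelings;
\item each $b_j$ is zero or a power of two in $[1/n,1]$, and $\sum_{j\in\beta^{-1}(z)}b_j^2\le1$ for each label $z$;
\item for some integer $1\le L'\le L$, the matrix $h$ is obtained from $0$ by at most $L'^2$ updates $h_{ij}\leftarrow[h_{ij}+s_it_j/L']_1$ with $s,t\in\{\pm1\}^n$.
\end{itemize}
Let $\Uc_0(L)=\{\pm1\}^n$. For $m\ge1$ let $\Uc_m(L)$ consist of the families $u\otimes u'$ with $u\in\Uc_r(L)$, $u'\in\Uc_{m-r}(L)$, $0<r<m$, together with the families
\[
(Q\star v)_i=\sum_jQ_{ij}\,e_j\otimes v_j,\qquad Q\ L\text{-simple},\ v\in\Uc_{m-1}(L).
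\]
Counting the choices gives $\log|\Uc_m(L)|\le Cn(L^2+\log n)$ for $m\le p$. Every family $(s_ie_{\alpha(i)})_i$ with signs $s_i$ belongs to $\Uc_1(1)$. For a symmetric tensor $H$ we write $H_i$ for its slices.

\begin{proposition}\label{prop:inverse}
Let $F,F'$ be admissible, $l\in[p]$, $H=\nabla^l(F-F')(0)$ and $\|H\|\ge\eps$.

(a) If $F,F'\ge0$, then $\ip H{v_1\otimes\dots\otimes v_r}\ge\Lambda^{-C}$ for some unit tensors $v_1,\dots,v_r$ of orders at most $\lfloor p/2\rfloor$.

(b) If $F,F'$ are monotone, then $\sum_i\ip{H_i}{u_i}^2\ge\Lambda^{-C}$ for some $u\in\Uc_{l-1}(\Lambda^C)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
In the monotone case let $|H|=\max_u(\sum_i\ip{H_i}{u_i}^2)^{1/2}$, over $u\in\Uc_{l-1}(\Lambda^C)$. Each term is $1$-Lipschitz with Gaussian mean at most $\sqrt n$. Gaussian concentration gives $(\E|G|)^2\le n\Lambda^C$. By (b), an $\eps$-separated set of tensors $\nabla^lF(0)$ is $\Lambda^{-C}$-separated for $|\cdot|$. It lies in a ball of radius $C$, so its log-cardinality is at most $n\Lambda^C$ by the dual Sudakov inequality. Take the product of the resulting nets over $l\in[p]$ with a net for $F(0)$, and rescale $\eps$.

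In the non-negative case let $|H|$ be the supremum of the inner products in (a). Constant-radius nets of the spheres containing the $v_i$ give $(\E|G|)^2\le Cn^{\lfloor p/2\rfloor}$, and we conclude in the same way.
\end{proof}

\tb{Convention.} We prove Proposition~\ref{prop:inverse} by contradiction. Pick a counterexample for each of $C=1,2,\dots$, and fix a non-principal ultrafilter on this sequence. Until the end of Section~\ref{sec:up}, all objects are sequences, and all statements hold along the ultrafilter.

A quantity is \emph{significant} if it is at least $\Lambda^{-C}$ for some fixed $C$, and \emph{moderate} if it is at most $\Lambda^C$ for some fixed $C$. A non-negative quantity that is not significant is \emph{negligible}. Fixed positive powers and moderate multiples of negligible quantities are negligible. A choice among boundedly many alternatives can be taken constant along the ultrafilter. It suffices to prove (a) and (b) with a significant left side and a moderate parameter in $\Uc_{l-1}$.

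If $n$ is moderate, some entry of $H$ is significant, and products of signed basis vectors prove both claims. \emph{From now on $1/n$, and hence $d^{-\gamma}$, is negligible.}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}(a)]
Take the largest $r$ such that $\ip H{v_1\otimes\dots\otimes v_r}$ is significant for some unit tensors of positive orders. Suppose that $v_1$, say, has order $m>p/2$, so that $m\ge2$. Let $u=H[v_2\otimes\dots\otimes v_r]/\|H\|$. By maximality of $r$, $\|u\|_\square$ is negligible. On the other hand $\|H[u]\|\ge\|H\|\|u\|^2$ is significant. So $\|u(\partial)F_{\le p}\|$ or $\|u(\partial)F'_{\le p}\|$ is significant. But $u(\partial)^2$ annihilates polynomials of degree at most $p$. This contradicts Lemma~\ref{lem:double} with $q=p$ and a sufficiently large moderate $\lambda$.
\end{proof}

\subsection{Monotonicity forces clusters}

Let $F,F'$ be monotone, and let $\Tc$ be the list of the symmetric tensors $\nabla^rF(0)$, $\nabla^rF'(0)$, $r\in[P+1]$. After scaling $F,F'$ by a constant, $\sum_{T\in\Tc}\|T\|^2\le1/8$. Choose a probability vector $\omega$ with
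\[
\omega_i\ge\frac1{2n}+4\sum_{T\in\Tc}\|T_i\|^2,\qquad\text{so that }\|T_i\|,\|H_i\|\le\sqrt{\omega_i}.
\]
Families $u,v$ \emph{correlate} if $\ip uv_\omega=\sum_i\omega_i\ip{u_i}{v_i}$ is significant. Define the seminorm
\[
\rho(u)=\max_{T\in\Tc}\Big(\sum_i\|T_i[u_i]\|^2\Big)^{1/2},
\]
where the contraction is zero if the order of $u$ is too large. It satisfies $\rho(u)^2\le\ip uu_\omega$ and $\rho(u\otimes v)\le\rho(u)$, and it is invariant under permutations of the slots. A family $u$ of positive order is called
\begin{itemize}
\item a \emph{factor} if $\rho(u)$ is significant;
\item \emph{prime} if $\max_i\|u_i\|_\square$ is negligible;
\item \emph{anchored} if $\mathsf A(u)=\max_Y\sum_{i,j}\omega_i\|u_i(j)\|^2\ip{u_i}{Y_j}^2$ is significant, where $Y$ ranges over families of the same order;
\item \emph{clustered} if $u_i(j)=\chi_{ij}U_{\alpha(i)}(j)$, where $|\chi_{ij}|\le1$, $\alpha,\beta$ are labelings, $\|U_z\|\le1$, and $U_z(j)=0$ unless $\beta(j)=z$.
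\end{itemize}

The polynomials $c\,\partial_iF/\sqrt{\omega_i}$ and $c\,\partial_iF'/\sqrt{\omega_i}$ are non-negative. They satisfy the hypotheses of Lemma~\ref{lem:double} with $q=P$ and any $\tau\in[d^{-\gamma},1]$, because $\gamma(P-p)\ge1/2$. Apply the lemma for each $i$, take the $L^2(\omega)$ norm, and choose a sufficiently large moderate $\lambda$. This gives the only consequence of monotonicity that we use:
\begin{equation}\label{eq:square}
\text{if $u$ is a prime factor, then $u\otimes u$ is a factor.}
\end{equation}

We record two elementary inequalities. If $\sum_j\|W_j\|^2\le1$, then
\begin{equation}\label{eq:heavy}
\sum_{j:\ \|W_j\|>L\sqrt{\omega_j}}\sqrt{\omega_j}\,\|W_j\|\le1/L .
\end{equation}
Next, let $Y$ live on some slots of $v\otimes v'$. Expand it as $Y=\sum_\iota Y^\iota\otimes e_\iota$ in the canonical basis of the slots that it shares with $v'$. Then $\sum_\iota\|Y^\iota\|^2=\|Y\|^2$, and the triangle and Cauchy--Schwarz inequalities give
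\begin{equation}\label{eq:split}
\|(v\otimes v')[Y]\|^2\le\|v'\|^2\sum_\iota\|v[Y^\iota]\|^2 .
\end{equation}

\begin{lemma}\label{lem:key}
Every prime factor (a) is anchored, and (b) correlates with a clustered family for which $\max_z\|U_z\|_\square$ is negligible.
\end{lemma}

\begin{proof}
There are no factors of order above $P$. We use downward induction on the order $m$. Steps 1 and 2 derive (a) at order $m$ from (b) at higher orders. Step 3 derives (b) from (a) at order $m$.

\medskip
\emph{Step 1: every factor is detected by a test family.} For a family $\psi$, a \emph{test family} is a family $Y$ on a set $D$ of slots of $\psi$ containing the marked slot, such that either $|D|\le m$ or $Y$ is clustered with respect to that slot. Define the seminorm
\[
\Gamma(\psi)=\max_{Y\text{ test}}\Big(\sum_j\omega_j\|\psi_j[Y_j]\|^2\Big)^{1/2}.
\]
If $\phi$ is a family on unmarked slots, then
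\begin{equation}\label{eq:ideal}
\Gamma(\psi[\phi])\le\Gamma(\psi),\qquad\Gamma(v\otimes\phi)\le\Gamma(v).
\end{equation}
The first inequality is immediate. For the second, apply \eqref{eq:split}. If $|D|\le m$, replace $Y_j$ by the best of the tensors $Y_j^\iota/\|Y_j^\iota\|$, for each $j$. If $Y$ is clustered, replace $U_z$ by the best of the tensors $U_z^\iota/\|U_z^\iota\|$, for each $z$. Either way the result is a test family for $v$.

We claim that $\Gamma(\psi)$ is significant for every factor $\psi$. Otherwise take a factor $\psi$ of least order with $\Gamma(\psi)$ negligible. Its order exceeds $m$, since $\Gamma\ge\rho$ at orders at most $m$. We will make $\psi$ prime while keeping it a factor with negligible $\Gamma$. This contradicts (b) at the order of $\psi$.

Treat the nonempty proper sets of slots in order of increasing size. Suppose that $\max_j\|\psi_j\|_S$ is negligible for all sets $S$ already treated. Take the singular value decomposition between the next set and its complement,
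\[
\psi_j=\sum_r\pi_j^r,\qquad\pi_j^r=\lambda_j^r\,v_j^r\otimes\phi_j^r,\qquad\lambda_j^1\ge\lambda_j^2\ge\cdots,
\]
with the marked slot on the side of $v_j^r$. Thus $\pi^r=\psi[\phi^r]\otimes\phi^r$. The following quantities are negligible, uniformly in $r$.
\begin{itemize}
\item $\Gamma(\pi^r)$, by \eqref{eq:ideal}.
\item $\rho(\pi^r)$. It is at most $\max_\phi\rho(\psi[\phi])$. The maximizing family $\psi[\phi]$ has lower order and negligible $\Gamma$, so it is not a factor.
\item $\max_j\|\pi_j^r\|_S$, for a treated $S$. The set $S$ meets one of the two sides in a nonempty set $S_1\subseteq S$, which has been treated. By \eqref{eq:split}, $\|\pi_j^r\|_S$ is at most $\|\psi_j[\phi_j^r]\|_{S_1}$ or $\|\psi_j[v_j^r]\|_{S_1}$, according to the side. Either is at most $\|\psi_j\|_{S_1}$.
\end{itemize}
Let $\eta>0$ be a negligible bound on all of them. Subtract from $\psi$ its first $\lceil\eta^{-1/2}\rceil$ terms $\pi^r$. Each of the above seminorms changes by at most $2\sqrt\eta$, and the remaining singular values are at most $\eta^{1/4}$. The next set is now treated. After boundedly many steps $\psi$ is prime, which proves the claim.

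\medskip
\emph{Step 2: proof of (a).} Let $u$ be a prime factor of order $m$ and $\tau=\max_i\|u_i\|_\square$. By \eqref{eq:square}, some $T\in\Tc$ has a significant inner product with
\[
\Psi=\sum_i\sqrt{\omega_i}\;e_i\otimes u_i\otimes u_i\otimes w_i,\qquad w_i=T_i[u_i\otimes u_i]/\sqrt{\omega_i}.
\]
Note that $\|\Psi\|\le1$. Let $s$ be the first slot of $\Psi$. Let $t,t'$ be the marked slots of the first and second copies of $u_i$, and let $B$ be the set of slots of the second copy.

Let $\Psi_j$ be the slices along $t$. Set $\psi_j=\Psi_j/(L\sqrt{\omega_j})$ if this tensor has norm at most one, and $\psi_j=0$ otherwise. By symmetry of $T$ we have $\ip T\Psi=\sum_j\ip{T_j}{\Psi_j}$. So by \eqref{eq:heavy}, $\psi$ is a factor for some moderate $L$. Mark its slot $t'$. Step 1 gives a test family $Y$, on a set $D$ with $t'\in D$ and $t\notin D$, such that
\[
\Delta=\sum_j\|\Psi_j[Y_j]\|^2\quad\text{is significant.}
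\]

\emph{Case 1: $s\notin D$.} By \eqref{eq:split}, with $Y_j^\iota$ living on $D\cap B$,
\[
\Delta=\sum_{i,j}\omega_i\|(u_i(j)\otimes u_i\otimes w_i)[Y_j]\|^2\le\sum_{i,j}\omega_i\|u_i(j)\|^2\sum_\iota\|u_i[Y_j^\iota]\|^2 .
\]
If $B\not\subseteq D$, this is at most $\tau^2$, which is impossible. So $B\subseteq D$. Choosing the best normalized $Y_j^\iota$ for each $j$ gives $\Delta\le\mathsf A(u)$, and $u$ is anchored. This case used only that $Y$ is a family on a set containing $t'$ but neither $s$ nor $t$.

\emph{Case 2: $s\in D$ and $|D|\le m$.} Then $D\cap B$ is a nonempty proper subset of $B$. Let $Y_{ji}$ be the slices of $Y_j$ along $s$. By \eqref{eq:split},
\[
\|\Psi_j[Y_j]\|\le\tau\sum_i\sqrt{\omega_i}\,\|u_i(j)\|\,\|Y_{ji}\|\le\tau\Big(\sum_i\omega_i\|u_i(j)\|^2\Big)^{1/2}.
\]
Hence $\Delta\le\tau^2$, and this case does not occur.

\emph{Case 3: $s\in D$ and $Y$ is clustered}, say $Y_j(j')=\chi_{jj'}U_{\alpha(j)}(j')$. Let $\Theta$ be the tensor whose slices along $t$ are $Y_j\otimes\Psi_j[Y_j]$. Then $\|\Theta\|\le1$ and $\ip\Psi\Theta=\Delta$. The $j'$-th slice of $\Theta$ along $t'$ is again a product:
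\[
U_{\beta(j')}(j')\ \otimes\sum_{j:\ \alpha(j)=\beta(j')}\chi_{jj'}\,e_j\otimes\Psi_j[Y_j].
\]
Let $Y'_{j'}$ be the second tensor in this product, normalized if it is nonzero. It lives on the complement of $D$, which contains $t$ but neither $s$ nor $t'$. With $\Psi'_{j'}$ the slices of $\Psi$ along $t'$, Cauchy--Schwarz gives $\sum_{j'}\|\Psi'_{j'}[Y'_{j'}]\|^2\ge\Delta^2$. This is Case 1 with the two copies of $u_i$ exchanged. So $u$ is anchored.

\medskip
\emph{Step 3: proof of (b).} We first delete some slices $u_i(j)$. This preserves primality, and the deletions can be absorbed in $\chi$ at the end.

The indices $j$ with $\sum_i\omega_i\|u_i(j)\|^2>L\omega_j$ have total weight at most $1/L$. By symmetry of the tensors $T$, the corresponding part of $u$ has $\rho^2\le1/L$. Delete it, with $L$ moderate and large enough that $u$ remains a factor.

Next sort the pairs $(i,j)$ by the dyadic size of $\|u_i(j)\|^2/\omega_j\le2n$. Ratios below $1/n$ contribute at most $n^{-1/2}$ to $\rho$. There are $O(\log n)$ other classes, so one of them is a factor, and we keep only that class. Now for some $\varsigma>0$ the nonzero slices of $u_i$ are indexed by a set $E_i$, with
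\[
\omega_j/(2\varsigma)<\|u_i(j)\|^2\le\omega_j/\varsigma\quad(j\in E_i),\qquad\text{hence }\omega(E_i)\le2\varsigma .
\]

By (a), $\delta=\mathsf A(u)$ is significant. Let $Y$ attain it, and put
\[
I=\Big\{i:\sum_j\|u_i(j)\|^2\ip{u_i}{Y_j}^2\ge\delta/2\Big\},\qquad J_i=\{j:\ip{u_i}{Y_j}^2\ge\delta/4\}.
\]
Then $\omega(I)\ge\delta/2$. For $i\in I$ we have $\|u_i\|^2\ge\delta/2$ and $\omega(J_i)\ge\varsigma\delta/4$. Let $I_0\subseteq I$ be maximal subject to $|\ip{u_z}{u_{z'}}|\le\delta/8$ for distinct $z,z'\in I_0$. If $j$ belongs to $r$ of the sets $J_z$, $z\in I_0$, then for suitable signs, summing over these $z$,
\[
r^2\delta/4\le\Big\|\sum_z\pm u_z\Big\|^2\le r+r^2\delta/8 .
\]
So $r\le8/\delta$. It follows that $|I_0|\varsigma\delta/4\le8/\delta$, and therefore $\sum_{z\in I_0}\omega(E_z)\le64/\delta^2$.

By maximality each $i\in I$ has a label $\alpha(i)\in I_0$ with $|\ip{u_i}{u_{\alpha(i)}}|\ge\delta/8$. Hence
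\begin{equation}\label{eq:overlap}
\sum_j\sum_{i\in I}\omega_i\,|\ip{u_i(j)}{u_{\alpha(i)}(j)}|\ge\delta^2/16 .
\end{equation}
The indices $j$ lying in more than $L'$ of the sets $E_z$, $z\in I_0$, have weight at most $64/(\delta^2L')$. By Cauchy--Schwarz and the first deletion, they contribute at most $(64L/(\delta^2L'))^{1/2}$ to \eqref{eq:overlap}. This is below $\delta^2/32$ for some moderate $L'$. Discard these indices.

For each remaining $j$, at most $L'$ labels contribute to \eqref{eq:overlap}. Let $\beta(j)$ be the one that contributes most. Let $U_z$ be $u_z$ restricted to the remaining $j$ with $\beta(j)=z$, and $U_z=0$ for $z\notin I_0$. Take $\chi_{ij}$ to be the sign of the inner product in \eqref{eq:overlap} for $i\in I$, and zero for $i\notin I$. This clustered family has correlation at least $\delta^2/(32L')$ with $u$, and $\|U_z\|_\square\le\|u_z\|_\square$.
\end{proof}

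\subsection{From clusters to short descriptions}\label{sec:up}

Call $y$ a \emph{contraction family} if $y_i=H_i[w_i]/\sqrt{\omega_i}$ for some family $w$. Then $|\ip yv_\omega|\le2\rho(v)$ for every $v$. So any family of positive order that correlates with $y$ is a factor.

\begin{lemma}\label{lem:up}
If $y$ is a contraction family of order $m$ and $\ip yy_\omega$ is significant, then $y$ correlates with a member of $\Uc_m(L)$ for some moderate $L$.
\end{lemma}

Applied to $y_i=H_i/\sqrt{\omega_i}$, the lemma gives Proposition~\ref{prop:inverse}(b) by Cauchy--Schwarz, and so completes the proof of (i).

\begin{proof}
We use upward induction on $m$. For $m=0$ take the signs of the $y_i$.

Suppose first that $\sum_i\omega_i\|y_i\|_\square$ is significant. If $m=1$, then $y$ correlates with some family $(s_ie_{\alpha(i)})_i$. If $m\ge2$, it correlates with a product $v\otimes v'$ of families of lower orders; the arrangement of slots is immaterial because $y_i$ is symmetric. The induction hypothesis for $y[v']$ lets us replace $v$ by a family $\tilde v$ in some $\Uc_r(L)$. The hypothesis for $y[\tilde v]$ then lets us replace $v'$.

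Otherwise, setting $w_i=0$ on a set of negligible weight makes $y$ prime and changes all correlations negligibly. Now $y$ is a prime factor, so it correlates with a clustered family as in Lemma~\ref{lem:key}(b). Write $U_{\beta(j)}(j)=b_jv_j$ with $\|v_j\|=1$. Round $b_j$ down to an allowed value, and redefine $\chi_{ij}$ as the sign of $\ip{y_i(j)}{v_j}$. This loses at most a factor two and an additive $2/\sqrt n$ in the correlation. For a matrix $h$ put
\[
Q(h)_{ij}=1\{\alpha(i)=\beta(j)\}\,b_jh_{ij},\qquad\mu_{ij}=1\{\alpha(i)=\beta(j)\}\,\omega_ib_j^2 .
\]
Then $\delta=\ip y{Q(\chi)\star v}_\omega$ is significant and $\sum\mu_{ij}\le1$. The family $Q(h)\star v$ is prime whenever all $|h_{ij}|\le1$. It remains to simplify $\chi$ and then $v$.

\emph{Simplifying $\chi$.} Given an integer $L\ge1$, start from $h=0$. While there are sign vectors with $\sum\mu_{ij}(\chi-h)_{ij}s_it_j>1/L$, update $h_{ij}\leftarrow[h_{ij}+s_it_j/L]_1$. Each update lowers $\sum\mu_{ij}(\chi-h)_{ij}^2$ by at least $L^{-2}$. After at most $L^2$ updates we reach $h^L$ with
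\begin{equation}\label{eq:cut}
\Big|\sum_{i,j}\mu_{ij}(\chi-h^L)_{ij}s_it_j\Big|\le1/L\qquad\forall s,t\in[-1,1]^n .
\end{equation}
Let $u^L=\frac12Q(\chi-h^L)\star v$. We claim that $\mathsf A(u^L)\le2/\sqrt L$. Use $\omega_i\|u^L_i(j)\|^2\le\mu_{ij}$ in the definition of $\mathsf A$, and let $Y'_z$ be the best $Y_j$ with $\beta(j)=z$. For suitable signs $s_i$,
\[
\mathsf A(u^L)\le\sum_i\omega_i|\ip{u^L_i}{Y'_{\alpha(i)}}|=\frac12\sum_{i,j}\mu_{ij}(\chi-h^L)_{ij}s_i\zeta_j,
\qquad\zeta_j=\frac{\ip{v_j}{Y'_{\beta(j)}(j)}}{b_j},
\]
with $\zeta_j=0$ if $b_j=0$. We have $\sum\mu_{ij}\zeta_j^2\le1$. So the indices with $|\zeta_j|>\sqrt L$ contribute at most $1/\sqrt L$. The others contribute at most $1/(2\sqrt L)$ by \eqref{eq:cut}. This proves the claim.

For each fixed member of our sequence, \eqref{eq:cut} forces $u^L\to0$ as $L\to\infty$. So there is a least $L$ with $\ip y{u^L}_\omega\le\delta/4$. If this $L$ were not moderate, $u^{L-1}$ would be a prime factor with negligible $\mathsf A$, contrary to Lemma~\ref{lem:key}(a). Hence $Q=Q(h^L)$ is $L$-simple with $L$ moderate, and $\ip y{Q\star v}_\omega\ge\delta/2$.

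\emph{Simplifying $v$.} By symmetry of $H$, for every family $v'$ of order $m-1$,
\[
\ip y{Q\star v'}_\omega=\sum_j\ip{H_j[W_j]}{v'_j},\qquad W_j=\sum_i\sqrt{\omega_i}\,Q_{ij}\,e_i\otimes w_i,\qquad\sum_j\|W_j\|^2\le1 .
\]
Let $L_1=4/\delta$, and set $b_j=0$ whenever $\|W_j\|>L_1\sqrt{\omega_j}$. The matrix $Q$ stays $L$-simple. By \eqref{eq:heavy}, we still have $\ip y{Q\star v}_\omega\ge\delta/4$. With the new $Q$ and $W_j$,
\[
\ip y{Q\star v'}_\omega=L_1\ip{y'}{v'}_\omega,\qquad y'_j=H_j\big[W_j/(L_1\sqrt{\omega_j})\big]/\sqrt{\omega_j}.
\]
Here $y'$ is a contraction family of order $m-1$ that correlates with $v$. By induction it correlates with some $v'\in\Uc_{m-1}(L_2)$, with $L_2$ moderate. Then $y$ correlates with $Q\star v'\in\Uc_m(\max(L,L_2))$.
\end{proof}

\subsection{Lower bounds (ii) and (iii)}

Let $\varphi=1$ in (P) and $\varphi(x)=e^{-\|x\|^2/(2\sigma^2)}$ in (G), where now $\sigma^2\ge4d$. Then $\varphi\in[1/2,1]$ on $K$. In (G), the functions $\varphi\,x^{\mathbf r}/(\sigma^{|\mathbf r|}\sqrt{\mathbf r!})$, $\mathbf r\in\mathbb N^d$, are an orthonormal basis of $\Fk$ \citep[Section~4.4]{steinwart08}. So in both models $c\varphi h\in\Hc$ whenever $h$ has degree at most $p$, $\|h\|_{L^2}\le C$, $|h(0)|\le C\sqrt d$, and its other coefficients have Euclidean norm at most $C$. All the polynomials $h_\theta$ below have these properties.

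Let $\ell(x)=\sum_jx_j/\sqrt d$. In (G), $\partial_i(\varphi h)=\varphi\,(\partial_ih-x_ih/\sigma^2)$. Therefore, in both models and at any $x\in K$,
\begin{equation}\label{eq:mono}
|g(x)|\le\sqrt d\ \text{ and }\ |\partial_ig(x)|\le\frac1{2\sqrt d}\quad\Longrightarrow\quad\partial_i\big(\varphi(\ell+g)\big)(x)\ge0 .
\end{equation}

For $r\in[p]$ let $D_r=\binom dr$ and $q_\theta=D_r^{-1/2}\sum_{|S|=r}\theta_Sx^S$, $\theta\in\{\pm1\}^{D_r}$. For each class we give polynomials $h_\theta$, depending on an amplitude $\delta\le\delta_0$, such that $\|h_\theta-h_{\theta'}\|_{L^2}\asymp\delta\|q_\theta-q_{\theta'}\|_{L^2}$ and $c\varphi h_\theta$ belongs to the class for at least half of the $\theta$.

This suffices. Any half of the hypercube contains $e^{cD_r}$ points at mutual Hamming distance at least $D_r/4$. The corresponding functions are at mutual distance of order $\delta$, and the laws of the samples have Kullback--Leibler divergence at most $CN\delta^2$. Fano's inequality \citep[Chapter~2]{tsybakov09} with $\delta=C\eps$ gives $N\ge cD_r/\eps^2$ for $\eps\le c\delta_0$.

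\tb{Monotonicity.} Take $r=1$, $h_\theta=\ell+\delta q_\theta$ and $\delta_0=1/2$, and apply \eqref{eq:mono}.

\tb{Non-negativity.} Take $r=\lfloor p/2\rfloor$ and $h_\theta=(1+\delta q_\theta)^2$. Then $h_\theta-h_{\theta'}=\delta(q_\theta-q_{\theta'})(2+\delta q_\theta+\delta q_{\theta'})$. Moment equivalence gives the distance estimate for $\delta_0=c$.

\tb{Convexity.} Take $r=p$ and $h_\theta=h_0+\delta q_\theta$, with $h_0=(\|x\|^2-d/3)/\sqrt d$. For any polynomial $h$, the product rule gives on $K$
\[
\|\varphi^{-1}\nabla^2(\varphi h)-\nabla^2h\|_{\mathrm{op}}\le\frac{\|\nabla h\|}{2\sqrt d}+\frac{|h|}{4d}.
\]
Hence $\varphi^{-1}\nabla^2(\varphi h_0)\succcurlyeq\frac3{4\sqrt d}\mathrm{Id}$.

For random $\theta$, $x\in K$ and a unit vector $v$, the quantity $v^\top\nabla^2q_\theta(x)v$ is a Rademacher sum of variance at most $p^2\binom{d-2}{p-2}/\binom dp\le C/d^2$. The Hessian is multilinear in $x$, so its norm is maximal at a vertex. A union bound over the vertices and a $\frac14$-net of the sphere shows that $\sup_K\|\nabla^2q_\theta\|_{\mathrm{op}}\le C/\sqrt d$ for at least half of the $\theta$. Euler's identity then gives $\|\nabla q_\theta\|\le C$ and $|q_\theta|\le C\sqrt d$. So $\varphi h_\theta$ is convex on $K$ for $\delta\le\delta_0=c$. Since $\Hc_\cup\subseteq\Hc$, this completes (ii).

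\tb{Discretized constraints.} Take $r=p$. At each $x\in K$, both $q_\theta(x)$ and $\sqrt d\,\partial_iq_\theta(x)$ are Rademacher sums of variance at most $p$. For at least half of the $\theta$, they are bounded in absolute value by $C\sqrt{\log(dM)}$ for all $i$ and at all $M$ points. Take $\delta_0=c/\sqrt{\log(dM)}$. Use $h_\theta=1+\delta q_\theta$ for $\tilde\Hc_+$, and $h_\theta=\ell+\delta q_\theta$ with \eqref{eq:mono} for $\tilde\Hc_\uparrow$. This proves (iii).\qed

\section{Shape-constrained kernel ridge regression}\label{sec:krr}

We prove (iv), with $\sigma^2=4d$. Let $S_1,\dots,S_{\lfloor d/p\rfloor}$ be disjoint $p$-subsets of $[d]$, and put
\[
g^*=\frac1{2\sqrt d}\sum_bx^{S_b},\qquad f=c\varphi(\ell+g^*).
\]
By \eqref{eq:mono}, $f\in\Hc_\uparrow$. Since $\varphi$ is even in each variable, $\E[fg^*]=c\,\E[\varphi\,(g^*)^2]\ge c$. As $g^*=g^*_{=p}$ and $\|g^*\|_{L^2}\le1$, we get $\|f_{=p}\|_{L^2}\ge c_0$ for a constant $c_0>0$.

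We construct a monotone interpolant of small norm. Let $N\le d^p$. By sub-Gaussian tail bounds, with probability at least $1-1/d$, for all $a$ and all $a'\ne a$,
\[
\|x_a\|^2\ge d/4,\qquad|\ip{x_a}{x_{a'}}|\le C\sqrt{d\log d},\qquad|y_a|+|\ell(x_a)|\le C\sqrt{\log d}.
\]
Put $v_a=\sqrt d\,x_a/\|x_a\|^2$, $L=4p+3$, $s_a(x)=\ip{v_a}{x/\sqrt d}^L$ and $\eta=C\sqrt{\log(d)/d}$. Then $\|v_a\|\le2$, $\|v_a\|_\infty\le4/\sqrt d$ and $|\ip{v_a}{v_{a'}}|\le\eta$. Moreover $s_a(x_a)=1$ and $|s_a(x_{a'})|\le\eta^L$. Since $N\eta^L\le1/2$, diagonal dominance gives $g=\sum_a\alpha_as_a$ with
\[
g(x_a)=y_a/\varphi(x_a)-\ell(x_a)\quad(a\in[N]),\qquad\|\alpha\|_\infty\le C\sqrt{\log d}.
\]

Let $\|z\|\le1$. Gershgorin's theorem for the Gram matrix of any $r$ of the $v_a$ shows that the $r$-th largest value of $\ip{v_a}z^2$ is at most $4/r+\eta$. Hence
\[
\sum_a|\ip{v_a}z|^{L-1}\le\sum_{r\le N}(4/r+\eta)^{2p+1}\le C .
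\]
So $|g|\le C\sqrt{\log d}$ and $|\partial_ig|\le C\sqrt{\log d}/d$ on $K$. By \eqref{eq:mono}, the interpolant $\varphi(\ell+g)$ is feasible for \eqref{eq:krr} when $d\ge C$.

The orthonormal basis of $\Fk$ gives $\|\varphi\ell\|_k^2=4d$ and $\ip{\varphi s_a}{\varphi s_{a'}}_k=L!\,4^L\ip{v_a}{v_{a'}}^L$. The latter Gram matrix has operator norm at most $C$. Comparing objective values in \eqref{eq:krr}, we get for every $\lambda>0$
\[
\|\hat f_\lambda\|_k^2\le\|\varphi(\ell+g)\|_k^2\le C(d+N\log d).
\]
By \eqref{eq:anova}, $\|(\hat f_\lambda)_{=p}\|_{L^2}^2\le C(d+N\log d)/d^p$. This is at most $c_0^2/4$ when $d\ge C$ and $N\le c\,d^p/\log d$. Therefore $\|\hat f_\lambda-f\|_{L^2}\ge c_0/2$ for all $\lambda>0$.\qed

\end{document}
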